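# The Sample Complexity of Distribution-Free Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for collaborative filtering from a few ratings per user usually depend on a rank or a number of user types. This article determines the cost of assuming neither. Users are drawn *iid* from an arbitrary population, and each rates $d+1$ uniformly random items out of $N$ on a $K$-point scale. The goal is to predict one rating from $d$ others nearly as well as an oracle that knows the population. For small $\epsilon$ and $N$ at least a fixed polynomial in $K^{d+1}/\epsilon$, the number of users needed for excess log-loss $\epsilon$ is $\Theta(NK^{d+1}\ln K/\epsilon^2)$, with absolute constants. For total variation error, $\epsilon^2$ becomes $\epsilon^4$. In the same regime, a polynomial-time algorithm attains total variation error $\epsilon$ with $O(d^2NK^{2d+3}/\epsilon^4)$ users, and a low-degree lower bound gives evidence that efficient algorithms need the doubled exponent. Finally, when $K\le3$, the oracle can be learned to an error exponentially small in $d$ even if no training user has more than $d$ ratings.

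## 1 INTRODUCTION

This article asks how well ratings can be predicted from sampling assumptions alone. Huang and Jebara (2010) assumed only that users and items are *iid* and that each rating depends on its user and item in an arbitrary way. They showed that per-user and per-item averages concentrate, and found empirically that a maximum entropy estimate built on these averages competes with low-rank methods. Their analysis leaves open how much data is needed to compete with every model at once. The natural benchmark is the Bayes predictor that knows the true model.

For a user with $d$ ratings, this predictor is a table with about $(NK)^{d+1}$ entries. For uniformly sampled items, small target error and a large catalog, we show that the number of users needed to learn it is proportional to $NK^{d+1}\ln K$, and we find the exact dependence on the error. We give a polynomial-time algorithm in which $K^d$ is replaced by $K^{2d}$, up to factors polynomial in $K$ and $d$, together with low-degree evidence that this loss is necessary.

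Huang and Jebara also stress that no samples are available from the query distributions. In its strongest form, this difficulty arises when every user has exactly $d$ ratings, so that a history and a query are never seen together. We prove that for binary and ternary ratings the Bayes predictor is nevertheless determined up to an exponentially small error. This extends to larger scales under a noise condition, and it is false for large scales in general.

Earlier guarantees for short profiles depend on a structural parameter. Kleinberg and Sandler (2008) compete with an informed recommender in finite mixture models. Rabani et al. (2014) and Li et al. (2015) recover mixtures of bounded size or dimension, from profiles whose length grows with that parameter. Cao et al. (2023) recover the row space of a low-rank matrix from two entries per row. Nonparametric analyses assume smoothness or low rank and let the number of ratings per user grow (Li et al., 2020; Borgs et al., 2022). Predicting from $d$ ratings can also be viewed as completing a moment tensor of order $d+1$. Atomic norm methods do this in mean square with a sample size linear in $N$, but are not known to be efficient (Ghadermarzy et al., 2019). General efficient methods need about $N^{(d+1)/2}$ entries (Barak & Moitra, 2016). The bounds below contain no rank, separation or smoothness parameter.

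## 2 ALGORITHM DESCRIPTION

Consider a catalog of $N$ items and a rating scale $[K]=\{1,\dots,K\}$ with $K\ge2$. A *record* is a pair $z=(j,a)$ in $Z=[N]\times[K]$, and a *profile* is a sequence of records from one user. Fix $d\ge1$ and write $n=d+1$. Except in Sections 2.4 and 3.2, the input is $M$ training profiles of length $n$. A new user then presents a history $h$ of $d$ records and a query item $j$. The output is a distribution $\hat p(\cdot|h,j)$ on $[K]$.

### 2.1 Assumptions

Users $u$ are drawn *iid* from an arbitrary distribution. All results hold conditionally on the item descriptors $v_1,\dots,v_N$, which are also arbitrary. Given $u$, records are independent: $j$ is uniform and $a$ is drawn from $p(a|u,v_j)$. The query and its rating form one more such record.

Inner products and norms of functions on $Z^k$ refer to the uniform probability measure. User $u$ is summarized by the density $\theta_u(j,a)=Kp(a|u,v_j)$, which satisfies
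$$0\le\theta_u\le K,\qquad \|\theta_u\|_1=1,\qquad \|\theta_u\|_2^2\le K.$$
A *population* is any distribution over such users. Its profiles of length $k$ have density $F_k=\mathbb E\,\theta_u^{\otimes k}$. The oracle predicts
$$p^*(a|h,j)=\frac{F_n(h,j,a)}{K F_d(h)}.$$
No method does better in expected loss, whatever model or training data it uses.

An estimator is measured by
$$R_{\log}=\mathbb E\,\mathrm{KL}(p^*\|\hat p),\qquad R_{\rm tv}=\mathbb E\,\mathrm{TV}(p^*,\hat p),$$
where the expectations cover the training data, the history and the query. The first quantity is the excess log-loss. The second controls all bounded losses at once: for a loss with values in $[0,1]$, acting optimally for $\hat p$ costs at most $2R_{\rm tv}$ more than the oracle.

Let $M_{\log}(\epsilon)$ and $M_{\rm tv}(\epsilon)$ be the least numbers of users with which some estimator keeps the respective quantity at most $\epsilon$ for every population. The sample size results concern the regime
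$$0<\epsilon\le\epsilon_0,\qquad N\ge (K^n/\epsilon)^{C_0}. \tag{1}$$
Here $\epsilon_0$ and $C_0$ are absolute constants, as are $c,C>0$, which may change between occurrences. The constant $C_0$ is chosen last, so that each of the finitely many polynomials in $K^n/\epsilon$ in the proofs is at most $N^{1/20}$.

### 2.2 Sample Complexity Bound

The following theorem gives the statistical cost of making no model assumption.

**Theorem 1.** *Under (1),*
$$c\,\frac{NK^{d+1}\ln K}{\epsilon^2}\le M_{\log}(\epsilon)\le C\,\frac{NK^{d+1}\ln K}{\epsilon^2},$$
$$c\,\frac{NK^{d+1}\ln K}{\epsilon^4}\le M_{\rm tv}(\epsilon)\le C\,\frac{NK^{d+1}\ln K}{\epsilon^4}.$$

Appendix A contains the proof. On profiles of length $n$, every population is within relative entropy about $K^n/r$ of a smoothed list of $r$ complete rating vectors. Such a list takes $Nr\ln K$ nats to describe, and the upper bound balances these two terms. The lower bound shows that, for a random list, an accurate predictor must reveal a constant fraction of that description.

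### 2.3 Spectral Estimation

The estimator behind Theorem 1 averages over exponentially many lists. An efficient alternative uses the fact that the first two records of a profile estimate the second moment of $\theta_u$. Directions in which this moment is small contribute little to any $F_k$, so they can be discarded.

Let $\varphi=\theta_u/\sqrt K$, $\ell=\lfloor n/2\rfloor$ and $\eta=\epsilon^2/(100nK^n)$. Each estimate below uses fresh users.

1. Estimate the second moment of $\varphi$ from the co-occurrence graph of records, after removing the edges at vertices of unusually high degree. Let $V_1$ be spanned by the eigenvectors with eigenvalue above $2\eta$.
2. For $k=2,\dots,\ell$, use $2k$ records per user to estimate the second moment of the projection of $\varphi^{\otimes k}$ onto $V_{k-1}\otimes V_1$. Define $V_k$ by the same threshold.
3. Let $V=V_\ell\otimes V_\ell$ for even $n$, and $V=V_\ell\otimes V_\ell\otimes V_1$ for odd $n$. Estimate the projection of $F_n$ onto $V$ by sample averages, obtaining $\hat F$.
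4. Predict $\hat p(a|h,j)\propto\max\{\hat F(h,j,a),0\}$, or uniformly if all these values vanish.

**Theorem 2.** *Under (1), this algorithm has $R_{\rm tv}\le\epsilon$ for every population using at most*
$$C\,n^2NK^{2d+3}/\epsilon^4$$
*users. Training and prediction take time polynomial in $N$, $K^n$ and $1/\epsilon$.*

Appendix B specifies the estimates and proves the theorem. The nested subspaces of Step 2 follow an idea used for other mixture models by Li and Liu (2022) and Diakonikolas and Kane (2024).

### 2.4 Zero Query Samples

Now suppose that training users have only $d$ ratings. One could hold out a rating and learn to predict from $d-1$, but this can lose a constant. Let the items range evenly over $\mathbb F_2^d$, and let users be uniformly random linear functionals. A history spans $\mathbb F_2^d$ with probability above $0.28$. In that case it determines every rating, whereas its first $d-1$ records leave half of the ratings uniformly random. The two predictors therefore differ by more than $0.07$ in expected total variation, for every $d$.

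The next theorem shows that $F_d$ nearly determines $F_{d+1}$ anyway. Say that a population has *level at most* $\kappa$ if $\|\theta_u\|_2^2\le\kappa$ for all its users. Equivalently, each user, asked twice about the same random item, gives the same rating with probability at most $\kappa/K$. Every population has level at most $K$.

**Theorem 3.** *For any $N$ and $K$, any $D>d$, and any two populations of level at most $\kappa$,*
$$\|F_D-F'_D\|_2^2\le 8\Big(\frac\kappa4\Big)^{D}\sum_{i=0}^{D-d-1}\binom{2D}{i}+6^d\kappa^D\,\|F_d-F_d'\|_2^2 .$$

For example, two binary populations with $F_d=F'_d$ satisfy $\|F_D-F'_D\|_2^2\le8\cdot2^{-0.003D}$ whenever $D\le1.28d$. The case $D=d+1$ gives a predictor.

**Corollary 4.** *Assume (1), and suppose that the population has level at most a known $\kappa<4$. There is an estimator that uses at most $NK^{Cd}/\epsilon^8$ profiles of length $d$ and has*
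$$R_{\rm tv}\le3(\kappa/4)^{(d+1)/2}+\epsilon$$
*on histories of length $d$. For $K\le3$, this holds for every population with $\kappa=K$.*

For five-point ratings, the hypothesis asks that each user's self-agreement be at most a constant below $0.8$. This estimator is not claimed to be efficient. Both proofs are in Appendix C.

Extrapolation of this kind is known for mixtures of coins and for symmetric distributions (Tian et al., 2017; Bogdanov et al., 2019), where there is one latent dimension. Theorem 3 has no dependence on dimension. It is also related to the gap between privacy and perfect reconstruction in secret sharing over small alphabets (Bogdanov et al., 2016).

## 3 HARD POPULATIONS

This section describes two families of populations that mark the limits of the preceding results.

### 3.1 Shifted Codebooks

Identify the ratings with $\mathbb Z_K$. In the *null* population, each user is a uniformly random vector in $\mathbb Z_K^N$ and rates deterministically. For the *planted* population, first draw $x_1,\dots,x_r\in\mathbb Z_K^N$ independently and uniformly. Each user is then $x_t+b\mathbf 1$, with $t\in[r]$ and $b\in\mathbb Z_K$ uniform. Let $\mathbb P_0$ and $\mathbb P_1$ be the resulting laws of $M$ profiles of length $n$.

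The *advantage* of a statistic $f$ is $\mathbb E_1f/\sqrt{\mathbb E_0f^2}$. A statistic has *degree at most* $k$ if it is a sum of terms that each depend on the ratings of at most $k$ users. The terms may depend arbitrarily on which items all users rated.

**Theorem 5.** *Assume (1), and set*
$$r=\Big\lfloor\frac{(K-1)K^{d-1}}{(100\epsilon)^2}\Big\rfloor,\qquad M=\Big\lfloor\frac{Nr^2}{24n^2}\Big\rfloor .$$

*(a) Every statistic of degree at most $\sqrt N$ has advantage at most $\exp(N^{1/10})$.*

*(b) Suppose an estimator has $R_{\rm tv}\le\epsilon$ for every population using at most $cNK^{2d}/(n^2\epsilon^4)$ users. Then it yields, with polynomial overhead, a test with advantage at least $\exp(N^{9/10})$.*

Appendix D proves both parts unconditionally. Their computational interpretation rests on the heuristic that efficient tests do not greatly exceed the low-degree advantage (Hopkins, 2018; Moitra & Wein, 2023). Ding et al. (2025) and Li (2026) use this heuristic to pass from testing to estimation, as is done here. It is not a theorem, and general forms of it have counterexamples (Buhai et al., 2025). If it holds for this problem, Theorem 2 is optimal among efficient algorithms within a factor $O(d^4K^3)$.

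### 3.2 Large Rating Scales

Some restriction is necessary in Corollary 4. The following example is the secret sharing scheme of Shamir (1979).

**Proposition 6.** *Let $K>d$ be a prime dividing $N$. Every estimator that uses only profiles of length $d$ has $R_{\rm tv}\ge\frac12-\frac{n^2}{4K}$ for some population, regardless of $M$.*

*Proof.* Assign the items evenly to the points of $\mathbb F_K$. For $b\in\{0,1\}$, let a user be a uniformly random polynomial of degree at most $d$ whose coefficient of degree $d$ equals $b$. Ratings are its values. Values at $d$ distinct points are uniform, so both populations have the same $F_d$. With probability at least $1-n^2/(2K)$, the history and query involve $n$ distinct points. The two oracles are then point masses at different ratings, and the two errors sum to at least one. □

## 4 DISCUSSION

Sampling assumptions alone suffice to learn the Bayes predictor for short histories from a number of users linear in the catalog size. For fixed $K$ and $\epsilon$ in regime (1), the longest history that can be handled for every population has $\log_K(M/N)+O(1)$ ratings. The spectral algorithm handles about half as many. The exponential dependence on $d$ is unavoidable, so long histories are where low-rank and other structural assumptions are needed.

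Several questions remain open. The efficient guarantee concerns total variation, and the best efficient rate for log-loss is not determined. The computational lower bound is evidence rather than a proof of hardness. Theorem 3 gives no decay for deterministic users when $K\ge4$, while Proposition 6 needs $K$ to grow with $d$. Whether every fixed rating scale permits extrapolation is not settled here.

## A Sample Complexity Proof

Pinsker's inequality gives $2R_{\rm tv}^2\le R_{\log}$. After adjusting the constants in (1), it therefore suffices to bound $M_{\log}$ from above and $M_{\rm tv}$ from below.

### A.1 Upper Bound

The argument combines approximation by finite mixtures (Li & Barron, 1999) with the averaged Bayes estimator of Yang and Barron (1999).

**Lemma 7.** *From $M\ge N\ln K$ profiles of length $k$, one can construct a density $\hat F$ with*
$$\mathbb E\,\mathrm{KL}(F_k\|\hat F)\le3\sqrt{\frac{NK^k\ln K}{M}}+\frac{k^3\ln K}{N}.$$

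*Proof.* A *codebook* is a list $x=(x_1,\dots,x_r)$ of vectors in $[K]^N$. It defines a profile law $q_x$ with uniform items. On a tuple $\mathbf j$ of distinct items, set
$$q_x(\mathbf a|\mathbf j)=\frac{1+\#\{t:x_t(\mathbf j)=\mathbf a\}}{r+K^k}.$$
On other tuples, use uniform ratings. These tuples have probability at most $k^2/N$, so they contribute at most $k^3\ln K/N$ to the relative entropy.

Draw the $x_t$ as the complete ratings of $r$ independent users. For distinct items, the count above is a binomial variable $B$ with parameters $r$ and $p=p(\mathbf a|\mathbf j)$. Since $\mathbb E[p/(1+B)]\le1/(r+1)$, Jensen's inequality gives
$$\mathbb E\ln\frac{p}{q_x(\mathbf a|\mathbf j)}\le\ln\frac{r+K^k}{r+1}\le\frac{K^k}r .$$
Hence some codebook has $\mathrm{KL}(F_k\|q_x)\le K^k/r+k^3\ln K/N$.

Put the uniform prior on all $K^{Nr}$ codebooks, and let $\hat F_i$ be the predictive density after $i$ profiles. By the chain rule,
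$$\sum_{i=0}^M\mathbb E\,\mathrm{KL}(F_k\|\hat F_i)\le Nr\ln K+(M+1)\min_x\mathrm{KL}(F_k\|q_x).$$
Let $\hat F$ be the average of the $\hat F_i$. Convexity and the choice $r=\lceil\sqrt{MK^k/(N\ln K)}\,\rceil$ give the bound. □

Take $k=n$ and predict with the conditional distribution of $\hat F$. The chain rule gives $R_{\log}\le\mathbb E\,\mathrm{KL}(F_n\|\hat F)$. Under (1), this is at most $\epsilon$ once $M\ge36NK^n\ln K/\epsilon^2$.

### A.2 Lower Bound

Let $A$ be a large absolute constant. Set $r=\lfloor K^n/(A\epsilon)^2\rfloor$ and $s^2=K^n/r$, so that $A\epsilon\le s\le2A\epsilon$. Choose $\epsilon_0$ after $A$, so that $s$ is small. Draw a uniformly random codebook $x$ and let the population be uniform on its $r$ deterministic users. Suppose that an estimator has $R_{\rm tv}\le\epsilon$ for every codebook.

**Typical codebooks.** Write $\theta_t(j,a)=K\,\mathbf 1\{x_t(j)=a\}$ and $\psi_t=(\theta_t-1)/\sqrt{K-1}$, a unit vector. Define
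$$H=\frac1r\sum_t\theta_t^{\otimes d}\otimes(\theta_t-1),\qquad G=\frac1r\sum_t(\theta_t-1)\otimes\theta_t^{\otimes(d-1)}\otimes(\theta_t-1).$$
Then $H=F_d\cdot(Kp^*-1)$, and $G$ is $H$ minus its average over the first record. Call $x$ *typical* if

- (i) the Gram matrix of the $\psi_t$ has operator norm at most $2$, and
- (ii) $\|F_d-1\|_2$, $\|H\|_2$ and $\|G\|_4$ are at most $C_1s$.

For a suitable absolute $C_1$, this has probability at least $0.99$. For (i), each off-diagonal entry averages $N$ independent centered variables in $[-1,1]$. By Hoeffding's inequality and (1), all these entries are at most $1/r$ in magnitude with probability at least $0.999$.

For (ii), fix a profile with distinct items. Each of $F_d-1$, $F_n-1$, $H$ and $G$ is then an average of $r$ independent centered variables whose magnitude and variance are at most $K^n$. Its second moment is at most $s^2$, and its fourth moment is at most $3s^4+s^6$. Profiles with repeated items add at most $n^2K^{4n}/N\le s^4$ to either moment. Markov's inequality gives (ii). The same calculation shows that
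$$I(x;\text{data})\le M\,\mathbb E\|F_n-1\|_2^2\le2Ms^2, \tag{2}$$
because relative entropy to the uniform law is bounded by the $\chi^2$ divergence.

**Accurate prediction forces overlap.** Include the estimator's random bits in the data, and draw $x'$ from the posterior given the data. Then $(x',\text{data})$ has the same law as $(x,\text{data})$. With probability at least $3/4$, both codebooks are typical and the trained predictor has error at most $10\epsilon$ for both.

Where $F_d\ge F_d'$ and $F_d>0$,
$$H-H'=KF_d'\,(p^*-p^{*\prime})+(1-F_d'/F_d)H .$$
Moreover, $1-F'_d/F_d\le2(|F_d-1|+|F_d'-1|)$, as is seen by treating $F_d\ge1/2$ and $F_d<1/2$ separately. By symmetry, everywhere,
$$|H-H'|\le K\min(F_d,F'_d)\,|p^*-p^{*\prime}|+2\big(|F_d-1|+|F'_d-1|\big)\big(|H|+|H'|\big).$$
On the event above, the triangle inequality through $\hat p$ and Cauchy–Schwarz give
$$\|G-G'\|_1\le2\|H-H'\|_1\le80\epsilon+16C_1^2s^2 .$$
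Hölder's inequality gives $\|f\|_2^2\le\|f\|_1^{2/3}\|f\|_4^{4/3}$. Thus $\|G-G'\|_2^2\le s^2/4$ when $A$ is large and $s$ is small.

Put $\sigma^2=(K-1)^2K^{d-1}/r\ge s^2/4$. All terms in
$$\langle G,G'\rangle=\frac{(K-1)^2}{r^2}\sum_{t,t'}\langle\psi_t,\psi'_{t'}\rangle^2\langle\theta_t,\theta'_{t'}\rangle^{d-1}$$
are nonnegative. Applying this formula with equal codebooks and keeping the diagonal shows that $\|G\|_2^2,\|G'\|_2^2\ge\sigma^2$. Hence $\langle G,G'\rangle\ge\sigma^2/2$. Since $\langle\theta_t,\theta'_{t'}\rangle\le K$,
$$\sum_{t,t'}\langle\psi_t,\psi'_{t'}\rangle^2\ge r/2. \tag{3}$$
Let $\mathcal E$ be the event that (3) holds and $x'$ satisfies (i). We have shown that $\Pr(\mathcal E)\ge3/4$.

**Independent codebooks rarely overlap.** Fix $x'$ satisfying (i), and draw $x$ independently. Each sum $S_t=\sum_{t'}\langle\psi_t,\psi'_{t'}\rangle^2$ is at most $2$. So (3) requires $S_t\ge1/4$ for at least $r/8$ indices.

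Take a $1/2$-net of the unit sphere of $\mathbb R^r$ with at most $5^r$ points. If $S_t\ge1/4$, some net point $y$ gives a function $w=\sum_{t'}y_{t'}\psi'_{t'}$ with $\langle\psi_t,w\rangle\ge1/4$. This function satisfies $\sum_aw(j,a)=0$ and $\sum_{j,a}w(j,a)^2\le2NK$, and the last event reads
$$\sum_jw(j,x_t(j))\ge N\sqrt{K-1}/4. \tag{4}$$
Hoeffding's inequality bounds its probability by $e^{-N/128}$.

For large $K$, call an entry of $w$ large if it exceeds $\sqrt{K-1}/8$. There are at most $256N$ large entries. They must contribute at least $N\sqrt{K-1}/8$ to (4), so Cauchy–Schwarz shows that $x_t$ selects at least $N/256$ of them. The number selected is a sum of independent indicators with mean at most $256N/K$. Chernoff's bound gives probability at most $(2^{16}e/K)^{N/256}$.

The smaller of these two bounds is at most $e^{-cN\ln K}$. The rows of $x$ are independent and $r\le N^{1/20}$, so for independent codebooks
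$$\Pr(\mathcal E)\le2^r\big(5^re^{-cN\ln K}\big)^{r/8}\le e^{-c'Nr\ln K}$$
with an absolute $c'>0$. Applying data processing to the indicator of $\mathcal E$ and using (2),
$$\tfrac34c'Nr\ln K-\ln2\le I(x;x')\le I(x;\text{data})\le2Ms^2 .$$
Therefore $M\ge cNK^n\ln K/\epsilon^4$, which completes the proof of Theorem 1. □

## B Spectral Estimation Proof

Three elementary facts will be used.

*Conditioning.* Step 4 turns any function $\hat F$ into a predictor whose expected total variation error is at most $\|\hat F-F_n\|_1$. Indeed, taking positive parts does not increase this norm. Nonnegative vectors $f,g$ with sums $|f|,|g|$ satisfy
$$|f|\sum_a\Big|\frac{f_a}{|f|}-\frac{g_a}{|g|}\Big|\le2\sum_a|f_a-g_a|,$$
and this also holds with the uniform convention when $g=0$. Apply it at each $(h,j)$.

*Thresholding.* Let $\Sigma\succeq0$ have trace at most one, and let $\hat\Sigma$ be symmetric with $\|\hat\Sigma-\Sigma\|\le\eta$. Let $\Pi$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalue above $2\eta$. The quadratic form of $\Sigma$ is at least $\eta$ on unit vectors in the range of $\Pi$, and at most $3\eta$ on those in its kernel. Hence
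$$\operatorname{rank}\Pi\le1/\eta,\qquad\|(I-\Pi)\Sigma(I-\Pi)\|\le3\eta. \tag{5}$$

*Discarding directions.* For random vectors $y,w$ and an orthonormal basis $\{e\}$, Cauchy–Schwarz gives
$$\|\mathbb E\,y\otimes w\|_2^2=\sum_e\|\mathbb E\,y\langle w,e\rangle\|_2^2\le\|\mathbb E\,yy^\top\|\;\mathbb E\|w\|_2^2. \tag{6}$$

**Step 1.** We use the following theorem of Le et al. (2017). Let a graph on $L$ vertices have independent edges with probabilities at most $\lambda/L$, and let $A$ be its adjacency matrix. With probability at least $1-1/L$, the following holds for every set of at most $10L/\lambda$ vertices. If deleting their edges leaves a graph $A'$ of maximum degree at most $2\lambda$, then $\|A'-\mathbb EA\|\le C\sqrt\lambda$.

Let $L=NK$, $\lambda=CK^2/\eta^2$ and $M_1=\lambda L/(2K^2)$. The operator $\Sigma_1=\mathbb E\varphi\varphi^\top$ has matrix $F_2(z,z')/(KL)$. Take a Poisson number of users with mean $M_1$, declaring failure if it exceeds $2M_1$. Join two distinct elements of $Z$ if they are the first two records of one of these users. Edges are independent, with probabilities $1-e^{-\mu(z,z')}$, where
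$$\mu(z,z')=2M_1F_2(z,z')/L^2\le\lambda/L .$$
As matrices, $\mu=(\lambda/K)\Sigma_1$ and $\|\mathbb EA-\mu\|\le(\lambda^2+\lambda)/L$.

Delete the edges at vertices of degree above $2\lambda$. Each vertex has such a degree with probability at most $e^{-\lambda/3}$. So more than $10L/\lambda$ vertices do with probability at most $\lambda e^{-\lambda/3}$. Outside the failure events, $\hat\Sigma_1=(K/\lambda)A'$ satisfies
$$\|\hat\Sigma_1-\Sigma_1\|\le CK/\sqrt\lambda+(\lambda+1)/N\le\eta,$$
provided the constant in $\lambda$ is large enough.

**Step 2.** Let $\{f_\alpha\}$ be an orthonormal basis of $V_{k-1}\otimes V_1$, which has dimension at most $\eta^{-2}$. The required second moment $\Sigma_k$ has trace at most one, and its entries are the expectations of
$$K^{-k}f_\alpha(z_1,\dots,z_k)\,f_\beta(z_{k+1},\dots,z_{2k}).$$
These variables have second moment at most one, because $F_{2k}\le K^{2k}$. Average over $M_2=\lceil\eta^{-7}\rceil$ users and symmetrize. The expected squared Frobenius error is at most $\eta^3$. Thus $\|\hat\Sigma_k-\Sigma_k\|\le\eta$ except with probability $\eta$.

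Under (1), the failure probabilities in Steps 1 and 2 total at most $\epsilon/2$. If a computed subspace has dimension above $1/\eta$, which happens only after a failure, the algorithm stops and predicts uniformly.

**Step 3.** Assume that no failure occurred. Pass from the full space of functions on $Z^n$ to $V$ through a decreasing chain of subspaces. First replace each of the $n$ factors by $V_1$. Then, in each half, replace $V_{k-1}\otimes V_1$ by $V_k$ for $k=2,\dots,\ell$.

There are at most $2n$ replacements. Each removes from $\mathbb E\varphi^{\otimes n}$ a term of the form $\mathbb E\,y\otimes w$, up to the order of factors. Here $\|w\|_2\le1$, and $\|\mathbb Eyy^\top\|\le3\eta$ by (5). The removed terms are orthogonal, so (6) gives
$$\|F_n-\Pi_VF_n\|_2^2\le6n\eta K^n=0.06\,\epsilon^2 .$$

The space $V$ has dimension at most $\eta^{-3}$. Each coefficient of $\Pi_VF_n$ is the mean of a basis function whose second moment is at most $K^n$. With $M_2$ more users,
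$$\mathbb E\|\hat F-\Pi_VF_n\|_2^2\le K^n\eta^4\le0.01\,\epsilon^2.$$
The conditioning fact now gives $R_{\rm tv}\le\sqrt{0.07}\,\epsilon+\epsilon/2\le\epsilon$.

The number of users is at most $2M_1+nM_2\le CNK/\eta^2$, as claimed. A basis of $V_k$ is stored through its coordinates in $V_{k-1}\otimes V_1$ and evaluated recursively. Each eigendecomposition has dimension at most $\max\{NK,\eta^{-2}\}$, which gives the running time. □

## C Extrapolation Proof

*Proof of Theorem 3.* Let $\nu$ be the difference of the two populations, so that $\nu\otimes\nu$ has total absolute mass at most $4$. The overlap $s=\langle\theta,\theta'\rangle/\kappa$ lies in $[0,1]$, and
$$\|F_k-F'_k\|_2^2=\kappa^k\iint s^k\,d\nu(\theta)\,d\nu(\theta'). \tag{7}$$
This reduces the problem to one variable. Averaging out records contracts the norm, and $\kappa\ge1$. So for $k\le d$ the integral in (7) lies between $0$ and $\|F_d-F'_d\|_2^2$.

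Following Newman and Rivlin (1976), expand the monomial in Chebyshev polynomials:
$$s^D=4^{-D}\sum_{k=-D}^D\binom{2D}{D+k}T_{|k|}(2s-1).$$
The weights sum to one. The terms with $|k|>d$ are together bounded on $[0,1]$ by $2\cdot4^{-D}\sum_{i<D-d}\binom{2D}i$. The coefficients of $T_k(2s-1)$ alternate in sign, so their absolute values sum to $|T_k(-3)|\le6^k$. The remaining terms therefore integrate to at most $6^d\|F_d-F_d'\|_2^2$. Multiplying by $\kappa^D$ proves the theorem. □

For the binary example, $D\le1.28d$ gives $(D-d)/(2D)\le7/64$. The binary entropy of $7/64$ is below $0.4981$, so the binomial sum is at most $2^{0.9962D}$.

*Proof of Corollary 4.* Let $\delta=\epsilon^2/(8(24K)^d)$. By Lemma 7, Pinsker's inequality and (1), $CNK^d\ln K/\delta^4$ profiles give an estimate with $\mathbb E\|\hat F-F_d\|_1\le\delta$. Among the populations of level at most $\kappa$, which form a compact set, choose one whose $F_d'$ is nearest to $\hat F$ in $L^1$. Since $|F_d-F'_d|\le K^d$,
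$$\mathbb E\|F_d-F_d'\|_2^2\le2K^d\delta .$$
Theorem 3 gives $\mathbb E\|F_n-F'_n\|_2^2\le8(\kappa/4)^n+\epsilon^2$. Predict with $F'_n$ and apply the conditioning fact from Appendix B. □

## D Low-Degree Proof

*Proof of Theorem 5(a).* Let $\Lambda_x$ be the likelihood ratio of one profile under the planted codebook $x$ relative to the null. Under the null, $\Lambda_x-1$ has mean zero given the items. Expand the full likelihood ratio into products of these centered factors. Distinct products are orthogonal, and a product involving more than $\sqrt N$ users is orthogonal to every statistic of degree at most $\sqrt N$. The squared advantage is therefore at most
$$\sum_{k\le\sqrt N}\binom Mk\,\mathbb E_{x,x'}\,\xi^k,\qquad \xi=\mathbb E_0[\Lambda_x\Lambda_{x'}]-1, \tag{8}$$
where $x,x'$ are independent codebooks.

Let $\gamma(a)=K\,\mathbf 1\{a=0\}-1$, the sum of the nontrivial characters of $\mathbb Z_K$. Write $e_j=x_t(j)-x'_{t'}(j)+b$, and let $S$ be the set of items in a profile. Then
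$$\xi=\mathbb E_{t,t',b}\sum_{T\ne\emptyset}\Pr(T\subseteq S)\prod_{j\in T}\gamma(e_j).$$
Compare this with
$$\tilde\xi=\mathbb E_{t,t',b}\big[(1+\rho)^n-1\big],\qquad\rho=\frac1N\sum_j\gamma(e_j).$$
The expansion of $\tilde\xi$ contains each set $T$ of size $k$ with coefficient $\binom nk k!/N^k\ge\Pr(T\subseteq S)$. Its other terms are products of the $\gamma(e_j)$ with positive coefficients. Thus $\xi$ and $\tilde\xi-\xi$ both have nonnegative Fourier coefficients as functions of $(x,x')$. It follows that $\mathbb E\xi^k\le\mathbb E\tilde\xi^k$.

Since $\mathbb E_b\rho=0$ and $0\le1+\rho\le K$, we have $0\le\tilde\xi\le K^n$. Set $q=r^2K$ and $X=\sum_{t,t'}\mathbb E_b\rho^2$. For small $\epsilon_0$ we have $r\ge10n$. So if $X\le1/q$, then every $|\rho|\le\sqrt{KX}\le1/n$. In that case $(1+\rho)^n-1-n\rho\le n^2\rho^2$, and
$$M\tilde\xi\le Mn^2X/r^2\le NX/24. \tag{9}$$

Write $X=\|N^{-1}\sum_jW_j\|^2$ in the Euclidean norm, where $W_j\in\mathbb R^q$ has coordinates $\gamma(e_j)/\sqrt K$ indexed by $(t,t',b)$. The $W_j$ are independent and centered, with norm at most $\sqrt q$. The differences $x_t(j)-x'_{t'}(j)$ are pairwise independent, so the covariance of $W_j$ is block diagonal. Each block is the projection $I-\mathbf 1\mathbf 1^\top/K$. Bernstein's inequality on a $1/2$-net of the sphere now gives
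$$\Pr(X\ge y)\le5^qe^{-Ny/12},\qquad 0\le y\le1/q .$$

Replace $\xi$ by $\tilde\xi$ in (8). By (9), the event $X\le1/q$ contributes at most
$$1+\int_0^{1/q}\frac N{24}\,e^{Ny/24}\,5^qe^{-Ny/12}\,dy\le1+5^q.$$
Its complement contributes at most $e\,(MK^n)^{\sqrt N}\,5^qe^{-N/(12q)}\le e\,5^q$, by (1). The squared advantage is at most $5^{q+1}$, and part (a) follows from (1). □

*Proof of Theorem 5(b).* Let $\sigma^2=(K-1)K^{d-1}/r$, so that $100\epsilon\le\sigma\le1$. For the planted population, put $H=F_d\cdot(Kp^*-1)$. At a profile with distinct items, $H$ is an average of $r$ independent centered variables, one for each $x_t$. Each has variance $r\sigma^2$ and magnitude at most $r\sigma^2$. Thus $\mathbb E_xH^2=\sigma^2$ and $\mathbb E_xH^4\le4\sigma^4$, and Hölder's inequality gives $\mathbb E_x|H|\ge\sigma/2$.

Let $\tau_x$ be the expected total variation between $p^*$ and the uniform distribution, counting only profiles with distinct items. It equals half the $L^1$ norm of $H$ on those profiles. Hence $\mathbb E\tau_x\ge\sigma/5$ and $\mathbb E\tau_x^2\le\sigma^2/4$. By the Paley–Zygmund inequality, $\tau_x\ge\sigma/10\ge10\epsilon$ with probability at least $1/25$.

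Reserve $N$ profiles and train the estimator on the rest. This is possible because $M-N\ge cNK^{2d}/(n^2\epsilon^4)$. On a reserved profile $(h,j,a)$, let $B=\{a':\hat p(a'|h,j)>1/K\}$ and compute
$$Y=\mathbf 1\{\text{items distinct}\}\,\big(\mathbf 1\{a\in B\}-|B|/K\big).$$
Under the null, $Y$ has mean zero given the training data. Under the planted law,
$$p^*(B)-|B|/K\ge\mathrm{TV}(p^*,\text{uniform})-2\,\mathrm{TV}(p^*,\hat p).$$
For each $x$, the trained predictor has error at most $2\epsilon$ with probability at least $1/2$. So, with probability at least $1/50$, the conditional mean of $Y$ is at least $6\epsilon$.

Accept if the average of $Y$ over the reserved profiles exceeds $3\epsilon$. By Hoeffding's inequality, the test accepts with probability at least $1/100$ under $\mathbb P_1$ and at most $e^{-4N\epsilon^2}$ under $\mathbb P_0$. Its advantage is at least $e^{2N\epsilon^2}/100$, which exceeds $\exp(N^{9/10})$ under (1). □
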